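# On the Redundancy of Competitive Prediction and its Relation to Varentropy and to Channel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $L(\mathcal G,X^n)$ be the normalized loss of the best member of a predictor set $\mathcal G$ on $n$ letters of a memoryless source. To achieve $EL(\mathcal G,X^n)\le D$, about $e^{nR(D)}$ predictors are needed. The same exponent is attained by code-words, which ignore the past. We ask whether predictors are nevertheless more economical than code-words, and by how much.

For finite alphabets, an arbitrary loss function and every regular point of the rate-distortion curve, we show that the least number of predictors is $\Theta(n^{\kappa}e^{nR(D)})$, with an explicit $\kappa\in[0,\frac12]$. For code-words the power of $n$ is always $\frac12$. The competitive predictability at rate $R$ is correspondingly $D(R)+\kappa|D'(R)|\frac{\log n}{n}+O(\frac1n)$.

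The value $\kappa=\frac12$ occurs exactly when the optimal reproduction distribution achieves the capacity of the backward test channel. Where the Shannon lower bound is tight,
$$\kappa=\tfrac12\Big[1-\sqrt{V_{\rm source}/V_{\rm noise}}\Big]_+^2 ,$$
where $V_{\rm source}$ and $V_{\rm noise}$ are the varentropies of the source and of the maximum-entropy noise. The logarithmic term thus disappears whenever the source has the larger varentropy. The results also hold for processes generated autoregressively from i.i.d. innovations.

**Index Terms:** Channel capacity, competitive prediction, feedforward, rate-distortion theory, redundancy, varentropy.

## 1 Introduction

Weissman and Merhav [14] posed the problem of choosing $M$ predictors so as to minimize the expected loss of the one that turns out best. They called the resulting loss the competitive predictability of the source. A predictor set can be viewed as a code-book whose words may consult the past source letters, and the model is now also known as source coding with feedforward [9, 12].

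For a memoryless source, access to the past does not improve the distortion-rate function. This was observed in [14, Section 3.D] for sources that meet the Shannon lower bound (SLB), and it was proved in general in [15]. The predictor sets used in [14] are ordinary code-books for the innovations, and its authors remark on how surprising it is that such sets can be optimal. That optimality concerns only the exponent of $M$. It leaves open whether a predictor is really worth no more than a code-word, which is the question of this work.

For code-words the finer behavior is well understood. Following Pilc [8], Zhang, Yang and Wei [16] showed under regularity conditions that the best code-book of rate $R$ has expected distortion
$$D(R)+\tfrac12|D'(R)|\frac{\log n}{n}+o\Big(\frac{\log n}n\Big).$$
Tan [11], sharpening Kostina and Verdú [6], recently obtained a third-order term $\frac12\log n+O(1)$ under the excess-distortion criterion. Fan [4] determined the logarithmic terms for variable-length codes. None of these results allows feedforward.

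For memoryless sources, work on feedforward has mainly concerned simple schemes that reach the rate-distortion curve, such as those of Pradhan [9] and of Martinian and Wornell [7]. The latter also note a saving in redundancy in a zero-distortion erasure example. Cooper and Ellis [1] showed that adaptive coverings of the whole binary cube come within a factor $O(\sqrt{\log\log n})$ of the sphere bound. That setting corresponds to the fair coin, for which the sphere bound already forces the coefficient $\frac12$. We know of no work that determines the coefficient of $\frac{\log n}n$ for predictor sets even for a biased coin.

We determine this coefficient, with a remainder $O(1/n)$ in both directions. Unlike the coefficient for code-books, it depends on the source and on the rate. Binary sources under Hamming loss already realize every value in $[0,\frac12]$. The gain comes from the fact that a predictor knows how well it has done so far, although the past tells it nothing about the next letter.

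Section 2 fixes notation. Section 3 states the results, explains the ideas of the proofs and gives examples. The lower and upper bounds are proved in Sections 4 and 5, and Section 6 lists some open directions.

## 2 Notation, Conventions, and Preliminaries

The source letters $X_1,X_2,\dots$ are i.i.d. with a distribution $P$ of full support on a finite set $\mathcal X$. Predictions lie in a finite set $\mathcal Y$, and $\rho:\mathcal X\times\mathcal Y\to[0,\infty)$ is the loss. Logarithms are natural.

Fix $D$ with $E\min_y\rho(X,y)<D<\min_yE\rho(X,y)$. Let $R=R(D)>0$ be the value of the rate-distortion function and let $\lambda=-R'(D)\in(0,\infty)$. Let $Q$ be an optimal reproduction distribution, with support $\mathcal Y^*$, and put
$$Z(x)=\sum_yQ(y)e^{-\lambda\rho(x,y)},\qquad W(x|y)=\frac{P(x)e^{-\lambda\rho(x,y)}}{Z(x)} .$$
The classical optimality conditions ([5, Section 9.4]; see also [2]) state that
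$$\sum_xW(x|y)\le1\ \text{ for all } y,\text{ with equality on }\mathcal Y^*,\qquad R=-\lambda D-E\log Z(X). \tag{1}$$
Moreover, $J(x,y)=Q(y)W(x|y)$ has mutual information $R$ and expected loss $D$. The restriction of $W$ to inputs in $\mathcal Y^*$ is the *backward test channel*.

**Definition 1** *The point $D$ is* regular *if*

*(i) the inequality in (1) is strict for $y\notin\mathcal Y^*$, and*

*(ii) the vectors $W(\cdot|y)$, $y\in\mathcal Y^*$, are linearly independent.*

These are the usual nondegeneracy conditions for the convex program that defines $Q$, and we assume them throughout. Condition (ii) always holds under Hamming loss.

Expectations, inner products and norms of functions of $(x,y)$ refer to $(X,Y)\sim J$. We write $E_x$ for expectation given $X=x$. The centered information density is
$$\iota(x,y)=\log\frac{W(x|y)}{P(x)}-R .$$
For some $x$, the function $\iota(x,\cdot)$ is nonconstant on $\mathcal Y^*$, since otherwise $X$ and $Y$ would be independent.

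The space of zero-mean functions of $x$ is the orthogonal sum of
$$\mathcal N=\{g:E[g(X)|Y]=0\}\quad\text{and}\quad\mathcal C=\{x\mapsto E_x\beta(Y):E\beta(Y)=0\}.$$
By (ii), there is a unique $k\in\mathcal C$ with $E[k(X)|Y]=E[\iota|Y]$. Let $g$ be the orthogonal projection of $\iota$ on $\mathcal N$, and define $\nu$ on $\mathcal X\times\mathcal Y$ by
$$\iota(x,y)=k(x)+g(x)+\nu(x,y). \tag{2}$$
Then $E[\nu|Y]=0$ and $\nu\perp\mathcal N$. In particular, the function $x\mapsto E_x\nu$ lies in $\mathcal C$. Put
$$a=\|k\|,\qquad b=\|g\|,\qquad r=\|\nu\|.$$
We have $r>0$ because $\iota$ is not a function of $x$ alone.

The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $(P,\rho,D)$. The horizon $n$ is always taken sufficiently large.

## 3 The Redundancy of Competitive Prediction

### A Redundancy Defined

A predictor $F$ is a sequence of maps $F_t:\mathcal X^{t-1}\to\mathcal Y$. As in [14], let
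$$L_F(x^n)=\frac1n\sum_{t=1}^n\rho\big(x_t,F_t(x^{t-1})\big),\qquad L(\mathcal G,x^n)=\min_{F\in\mathcal G}L_F(x^n).$$
The *redundancy* of $M$ predictors is
$$\Delta_n(M)=\lambda n\Big[\min_{|\mathcal G|\le M}EL(\mathcal G,X^n)-D\Big]+\log M-nR .$$
It measures, in nats per block, the distance of the best predictor set from the tangent to the rate-distortion curve at $D$. We write $\Delta_n^{\rm cb}(M)$ for the same quantity when $\mathcal G$ must be a code-book, meaning that every $F_t$ is constant.

### B Main Results

**Theorem 1** *Let $D$ be regular and put*
$$\kappa=\frac12\min_{0\le t\le1/r}\big[(1-at)^2+b^2t^2\big]. \tag{3}$$
*Uniformly over integers $M$ with $|\log M-nR|\le\sqrt n$, the following hold.*

*Lower bound:* $\quad\Delta_n(M)\ge\kappa\log n-O(1)$.

*Upper bound:* $\quad\Delta_n(M)\le\kappa\log n+O(1)$.

*In particular,*
$$\min_{|\mathcal G|\le e^{nR}}EL(\mathcal G,X^n)=D+\frac{\kappa}{\lambda}\,\frac{\log n}{n}+O\Big(\frac1n\Big).$$

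If $a=0$ then $\kappa=\frac12$. If $a>0$, put
$$h=\max\{r,\ a+b^2/a\},\qquad\delta=h-a,\qquad u=k/a .$$
The minimum in (3) is then attained at $t=1/h$, and
$$\kappa=\frac{\delta^2+b^2}{2h^2}<\frac12,\qquad b^2\le a\delta,\qquad(h^2-r^2)(a\delta-b^2)=0. \tag{4}$$

The optimal loss is nonincreasing in $M$. Taking $\log M=nR+\kappa\log n\pm C$ in Theorem 1 therefore gives the following.

**Corollary 2** *The smallest predictor set with $EL(\mathcal G,X^n)\le D$ has size $\Theta(n^\kappa e^{nR})$.*

Next, $a=0$ holds if and only if $E[\iota|Y]=0$. This says that every $W(\cdot|y)$, $y\in\mathcal Y^*$, has the same divergence from the output distribution $P$. For an input distribution of full support, that is exactly the condition for achieving capacity [5, Theorem 4.5.1].

**Corollary 3** *We have $\kappa=\frac12$ if and only if $Q$ achieves the capacity of the backward test channel. We have $\kappa=0$ if and only if $b=0$ and $a\ge r$.*

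Now let $\mathcal X=\mathcal Y$ be a finite abelian group, with a difference loss $\rho(x-y)$. Suppose that a process has an autoregressive representation in the sense of [14]: for some predictor $F^0$, the innovations $X_t-F^0_t(X^{t-1})$ are i.i.d. with distribution $P$. The past of the process and the past of its innovations determine each other. Hence $F\mapsto F-F^0$ is a loss-preserving bijection between the predictors of the two sequences, and Theorem 1 applies to the process unchanged.

Let $V(P)=\mathrm{Var}_P[\log P(X)]$ denote varentropy. Let $W_D(w)\propto e^{-\lambda\rho(w)}$ be the maximum-entropy distribution with expected loss $D$.

**Corollary 4** *Suppose that the innovations are i.i.d. with distribution $P=Q*W_D$, so that the SLB is tight. Suppose also that $Q$ has full support and that the translates of $W_D$ are linearly independent. Then Theorem 1 holds with*
$$\kappa=\frac12\left[1-\sqrt{\frac{V(P)}{V(W_D)}}\right]_+^2 . \tag{5}$$

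Indeed, here $W(x|y)=W_D(x-y)$ and $\mathcal N=\{0\}$. Decomposition (2) has $k=-\log P(x)-H(P)$, $g=0$ and $\nu=\log W_D(x-y)+H(W_D)$. Thus $a^2=V(P)$, $b=0$ and $r^2=V(W_D)$.

For comparison we record the result for code-books under the same hypotheses. Its leading term is that of Zhang, Yang and Wei [16]. A short proof is included in Sections 4 and 5.

**Proposition 5** *Under the hypotheses of Theorem 1, $\Delta^{\rm cb}_n(M)=\frac12\log n+O(1)$.*

### C Proof Ideas

This subsection is informal. Each predictor accumulates a *score*, the sum of the terms $\iota(X_t,F_t)$. The redundancy is minus the expected final score of the best predictor. Weight each predictor by its likelihood ratio under the backward channel. If the weighted density of the final scores near zero is $e^{-\gamma}$, then the best score is about $-\gamma$. The scores of a code-book are spread over a range of order $\sqrt n$, which gives $\gamma=\frac12\log n$.

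Predictors can reduce this spread. Each one draws its predictions from a tilt of $Q$ proportional to the distance of its score from a common center. There is a family of such tilts, indexed by a number $\hat h$, with two effects:

1. The variance of the scores changes on average by $r^2-\hat h^2$ per step. To prevent it from growing we need $\hat h\ge r$.
2. The center performs a random walk with increments $(a-\hat h)u(X_t)+g(X_t)$.

If $b=0$ and $a\ge r$, the choice $\hat h=a$ keeps the center still. Otherwise the center must be pulled back to zero by a second tilt $\theta$, shared by all predictors. This tilt moves the center by $-\hat h\theta$ per step and adds $\theta^2/2$ to $\gamma$. Steering the center like a Brownian bridge costs
$$\frac{(a-\hat h)^2+b^2}{2\hat h^2}\,\log n$$
in total, and minimizing over $\hat h\ge r$ gives (3).

The upper bound makes this rigorous through a nearly Gaussian function that stays below the weighted density at every step. For the lower bound, we compute from the source sequence alone the cost $\gamma$ that this strategy would pay. A supermartingale then shows that the best score of any predictor set exceeds $-\gamma$ by at most a constant on average.

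Random feedback codes that control the information density were used by Wagner, Shende and Altuğ [13] to improve second-order rates in channel coding. The linear correction toward a center is in the spirit of Schalkwijk and Kailath [10].

### D Discussion of Results

By Theorem 1 and Proposition 5, a code-book must be larger than an optimal predictor set by a factor $\Theta(n^{1/2-\kappa})$ to reach expected loss $D$. The same holds for the predictor sets that [14] induces from code-books for the i.i.d. innovations. These sets are therefore optimal up to a constant factor when $Q$ achieves the capacity of the backward channel. At all other regular points they are polynomially too large.

*Example 1. Binary Sources under Hamming Loss:* Consider a Bernoulli($p$) source, or a symmetric binary Markov chain with crossover probability $p$ started from a fixed state. Let $0<D<p\le\frac12$. Corollary 4 applies, with
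$$\kappa=\tfrac12\Big[1-\sqrt{V(p)/V(D)}\Big]_+^2,\qquad V(q)=q(1-q)\log^2\frac{1-q}{q}.$$
The function $V$ increases up to the root $p_0\approx0.0832$ of $(1-2q)\log\frac{1-q}q=2$, and then decreases to $V(\frac12)=0$. There are three regimes.

* For $p\le p_0$, the redundancy is bounded at every such $D$.
* For $p_0<p<\frac12$, let $D_0<p_0$ solve $V(D_0)=V(p)$. The redundancy is bounded for $D\le D_0$, and $0<\kappa<\frac12$ for $D>D_0$. When $p=0.3$, for instance, $D_0\approx0.0057$, and $\kappa\approx0.084$ at $D=0.1$.
* For $p=\frac12$, we have $\kappa=\frac12$, and predictors save only a constant factor.

*Example 2. Hamming Loss when the SLB is Not Tight:* On larger alphabets the optimal reproduction may omit the rare letters [3]. Let $\pi=P(\mathcal Y^*)<1$ and $\bar P=P(\cdot|\mathcal Y^*)$. For $y\in\mathcal Y^*$, condition (1) gives $W(x|y)=P(x)$ when $x\notin\mathcal Y^*$, and $W(x|y)=\pi\bar W(x|y)$ when $x\in\mathcal Y^*$, where $\bar W$ is a symmetric channel. The space $\mathcal N$ consists of the zero-mean functions that are constant on $\mathcal Y^*$, and $g=R(\mathbf 1_{\mathcal Y^*}/\pi-1)$. Hence
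$$a^2=\pi V(\bar P),\qquad r^2=\pi V\big(\bar W(\cdot|y)\big),\qquad b^2=R^2(1-\pi)/\pi>0 .$$
At regular points under Hamming loss, bounded redundancy is thus possible only when all letters are used, in which case the SLB is tight.

## 4 Proof of the Lower Bound

### A Scores

For a predictor with outputs $Y_t=F_t(X^{t-1})$, define
$$\Lambda_t=\prod_{i\le t}\frac{W(X_i|Y_i)}{P(X_i)},\qquad S_t=nR-\log M+\sum_{i\le t}\iota(X_i,Y_i).$$
Thus $\Lambda_t=Me^{S_t-(n-t)R}$, and $\Lambda_t$ is a supermartingale by (1). Since
$$S_n=-\log M-\lambda nL_F(X^n)-\sum_t\log Z(X_t),$$
the formula for $R$ in (1) yields
$$\Delta_n(M)=-\max_{|\mathcal G|\le M}E\max_{F\in\mathcal G}S_n^F. \tag{6}$$

Jensen's inequality gives $E\max_FS_n^F\le\log\sum_FEe^{S^F_n}\le0$. This proves the lower bound when $\kappa=0$. In subsections B and C we assume $a>0$ and $\kappa>0$, which by (4) implies $\delta>0$. Subsection D treats $a=0$.

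From now on, $\tau=n-t$ denotes the remaining time. *Step $\tau$* reads the letter $x=X_{n-\tau+1}$ and leads from $\tau$ to $\tau-1$. A prime marks the value of a quantity after the step.

### B A Potential Function

Put $\xi=g-\delta u$, so that $\|\xi\|^2=\delta^2+b^2=2\kappa h^2$. Starting from $\theta=\gamma=0$ at $\tau=n$, let
$$\theta'=\theta+\frac{\xi(x)}{h\tau},\qquad\gamma'=\gamma+\theta u(x)+\frac{\theta^2}2 . \tag{7}$$
For a large constant $\tau_0$, let $\tau^*$ be the largest $\tau\in[\tau_0,n]$ such that $\tau=\tau_0$ or $|\theta_\tau|>\tau^{-0.45}$. These quantities depend on the source sequence only.

**Lemma 6** *$E\tau^*=O(1)$ and $E\gamma_{\tau^*}=\kappa\log n+O(1)$.*

*Proof:* The variable $\theta_\tau$ is a sum of independent centered terms bounded by $C/j$, for $\tau<j\le n$. Hence $E\theta_\tau^2=2\kappa\sum_{j=\tau+1}^nj^{-2}$ and $E\theta_\tau^4=O(\tau^{-2})$. Hoeffding's inequality and a union bound give $\Pr(\tau^*\ge\tau)\le Ce^{-c\tau^{0.1}}$, which proves the first claim.

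The event $\{\tau>\tau^*\}$ is determined before step $\tau$, and $Eu=0$. Using the Cauchy–Schwarz inequality in the second equality below, we get
$$E\gamma_{\tau^*}=\frac12\sum_{\tau\le n}E[\theta_\tau^2;\tau>\tau^*]=\frac12\sum_{\tau\le n}E\theta_\tau^2+O(1)=\kappa\log n+O(1).\qquad\square$$

For a predictor with current score $S$, define
$$\Gamma(s,\theta)=(r^2+ah)s^2+\frac h\delta(\theta+as)^2,$$
$$\Psi(s)=\gamma+s(S+\gamma)+\frac\tau2\Gamma(s,\theta)+\tau^{0.95}s^2,\qquad\Phi=\min_{|s|\le\tau^{-0.45}}\Psi(s).$$
Let $s_\tau$ be the minimizer, and let $\mu_\tau=(s_\tau^2,\ s_\tau\theta_\tau,\ \theta_\tau^2,\ 1/\tau)$.

**Lemma 7** *There is a function $f:\mathcal X\to\mathbb R^4$ with $Ef(X)=0$ such that the following holds when $\tau_0$ is large enough. If $\tau>\tau_0$ and $|\theta|\le\tau^{-0.45}$, then for every prediction $y\in\mathcal Y$,*
$$\sum_xW(x|y)\exp\{\Phi'-\Phi-\mu_\tau\cdot f(x)\}\le1+C\tau^{-1.05}. \tag{8}$$
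*Moreover, $|s_{\tau-1}-s_\tau|\le C/\tau$.*

*Proof:* Write $\varepsilon=\tau^{-0.45}$. By (7), for every $s$,
$$\begin{aligned}\Psi'(s)-\Psi(s)={}&(1+s)\Big(\theta u+\frac{\theta^2}2\Big)+s\iota-\frac12\Gamma(s,\theta)\\&+\Big(1-\frac1\tau\Big)\Big[\frac{(\theta+as)\xi}\delta+\frac{\xi^2}{2\delta h\tau}\Big]-\big[\tau^{0.95}-(\tau-1)^{0.95}\big]s^2 .\end{aligned} \tag{9}$$
Since $\iota=au+g+\nu$, the function $u$ cancels from the first-order terms:
$$\theta u+s\iota+\frac{(\theta+as)\xi}\delta=s\nu+\frac{(\theta+hs)g}\delta=:\ell .$$

For $|s|\le\varepsilon$, the derivative of (9) in $s$ is $\eta+O(\varepsilon)$, where
$$\eta=\iota+a\xi/\delta=\nu+hg/\delta .$$
Both $\Psi$ and $\Psi'$ are quadratics in $s$ with second derivative $\tau\sigma^2(1+O(\tau^{-0.05}))$, where $\sigma^2=r^2+ah^2/\delta$. Their minimizers over $[-\varepsilon,\varepsilon]$ therefore differ by $O(1/\tau)$. The step lengthens the interval by only $O(\tau^{-1.45})$, and the last assertion of the lemma follows.

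Now take $s=s_\tau$. We claim that
$$\Phi'-\Phi\le\ell+\omega+O(\tau^{-1.05}),\qquad\omega=s\theta u+\frac{\theta^2-\Gamma}2+\frac1{2\tau}\Big(\frac{\xi^2}{\delta h}-\frac{\eta^2}{\sigma^2}\Big). \tag{10}$$
Apart from the term $-\eta^2/(2\sigma^2\tau)$, this follows from (9) and $\Phi'\le\Psi'(s)$, discarding the last term of (9). We obtain the missing term in two cases.

* If $|s|\le\varepsilon/2$, then $\Psi$ is stationary at $s$. The unconstrained minimizer of $\Psi'$ lies within $O(1/\tau)$ of $s$ and is feasible. Hence $\Phi'=\Psi'(s)-\eta^2/(2\sigma^2\tau)+O(\tau^{-1.05})$.
* If $|s|>\varepsilon/2$, we keep the last term of (9). It is at most $-\tau^{-0.95}/8$, which is below $-\eta^2/(2\sigma^2\tau)$ for large $\tau$.

This proves (10). Next, expanding $\Gamma$ shows that $\theta^2+r^2s^2-\Gamma=-(a/\delta)(\theta+hs)^2$. Since $\nu\perp g$, we also have
$$\frac{\|\xi\|^2}{\delta h}-\frac{\|\eta\|^2}{\sigma^2}=\frac{\delta^2+b^2}{\delta h}-\frac{\delta^2r^2+h^2b^2}{\delta(\delta r^2+ah^2)}=\frac{(h^2-r^2)(a\delta-b^2)}{h(\delta r^2+ah^2)}=0,$$
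where the last equality is (4). Averaging over $J$, with $s$ and $\theta$ fixed, therefore gives
$$E\Big[\frac{\ell^2}2+\omega\Big]=\frac{(b^2-a\delta)(\theta+hs)^2}{2\delta^2}\le0. \tag{11}$$

We can write $\ell^2/2+\omega=\mu_\tau\cdot\chi(x,y)$ for a fixed function $\chi$ with values in $\mathbb R^4$. By (ii), there is an $f$ with $E[f(X)|Y]=E[\chi|Y]-E\chi$, and this $f$ has mean zero. By (10),
$$\exp\{\Phi'-\Phi-\mu_\tau\cdot f\}\le1+\ell+\mu_\tau\cdot(\chi-f)+O(\tau^{-1.05}).$$
For $y\in\mathcal Y^*$, the mean of $\ell$ under $W(\cdot|y)$ is zero, and the mean of $\mu_\tau\cdot(\chi-f)$ equals (11). This gives (8). For $y\notin\mathcal Y^*$, condition (i) bounds the left side of (8) by $(1-c)(1+O(\varepsilon))\le1$. $\square$

### C Completion of the Proof

Fix a predictor $F$ and put $\Sigma^F=\sum_{\tau>\tau^*}\mu_\tau\cdot f(X_{n-\tau+1})$. Initially $\Phi\le\Psi(0)=0$. We apply (8) until $\tau^*$, and the supermartingale property of $\Lambda_t$ afterwards. Since $\sum\tau^{-1.05}<\infty$, we obtain
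$$E\exp\{S_n^F+\Phi^F_{\tau^*}-\Sigma^F\}\le C/M. \tag{12}$$

We next bound $\Sigma^F$ by a variable that does not depend on $F$. Before stopping, $|\mu_\tau|=O(\tau^{-0.9})$. By Lemma 7 and (7), consecutive values of $\mu_\tau$ differ by $O(\tau^{-1.45})$.

Partition $\{1,\dots,n\}$ into consecutive blocks $I_j$, where the block starting at $j$ has length $\lceil j^{0.4}\rceil$ and the last block is truncated. A block lying entirely above $\tau^*$ contributes to $|\Sigma^F|$ at most
$$Cj^{-0.9}\Big|\sum_{\tau\in I_j}f(X_{n-\tau+1})\Big|+Cj^{-0.65}.$$
This bound has expectation $O(j^{-0.65})=O(j^{0.4}\cdot j^{-1.05})$, which is summable over the blocks. The block containing $\tau^*$ contributes $O(1)$. Hence $|\Sigma^F|\le\Xi_0$ for all $F$, where $E\Xi_0=O(1)$.

Write $\gamma=\gamma_{\tau^*}$. Since $\Gamma\ge0$, $|s|\le\frac12$, and scores have bounded increments,
$$\Phi^F_{\tau^*}\ge\gamma-\tfrac12|S_n^F+\gamma|-C\tau^* .$$
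Let $T=\max_{F\in\mathcal G}S_n^F+\gamma$ and $\Xi=\Xi_0+C\tau^*$. Summing (12) over $\mathcal G$ and keeping only the maximizing predictor gives
$$E\exp\{T-|T|/2-\Xi\}\le C. \tag{13}$$
The exponential in (13) is at least $[T]_+/2-\Xi$. Therefore $ET\le2C+2E\Xi=O(1)$. The lower bound now follows from (6) and Lemma 6. $\square$

### D The Case $a=0$, and Code-Books

Suppose $a=0$, so that $E[\iota|Y]=0$. Replace (7) by $\theta\equiv0$ and $\gamma'=\gamma+1/(2\tau)$. Take $\Gamma=\sigma^2s^2$ with $\sigma^2=\|\iota\|^2$. Then $\tau^*=\tau_0$ and $\gamma_{\tau^*}=\frac12\log n+O(1)$. The proof of (10) applies with
$$\ell=s\iota,\qquad\eta=\iota,\qquad\omega=-\frac{\sigma^2s^2}2+\frac{1-\iota^2/\sigma^2}{2\tau}.$$
Here $E[\ell|Y]=0$ and $E[\ell^2/2+\omega]=0$. The rest of the argument is unchanged. $\square$

*Proof of the lower bound in Proposition 5:* Since $R>0$, we have $|\mathcal Y^*|\ge2$. By (ii), no $W(\cdot|y)$ with $y\in\mathcal Y^*$ equals the mixture $P$. So $\iota(\cdot,y)$ is nonconstant for each such $y$.

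Let $\gamma=\frac12\log n$ and $w(y)=\sum_xW(x|y)$. For a code-word $y^n$,
$$M\,E\,e^{S_n-|S_n+\gamma|/2}=\Big(\prod_tw(y_t)\Big)\tilde E\,e^{-|S_n+\gamma|/2},$$
where under $\tilde E$ the $X_t$ are independent with distributions $W(\cdot|y_t)/w(y_t)$. If at least half of the $y_t$ lie outside $\mathcal Y^*$, the product is exponentially small. Otherwise, the Berry–Esseen theorem shows that $S_n$ falls in any unit interval with probability $O(n^{-1/2})$. In both cases the right side is $O(e^{-\gamma})$. Summing over the code-book gives (13) with $\Xi=0$, and hence $ET=O(1)$. $\square$

## 5 Proof of the Upper Bound

### A Randomized Predictors

We construct one randomized predictor and take $M$ independent copies of it. Fixing their private randomness gives an ordinary predictor set. By (6), it suffices to bound the expected best score of the copies from below.

Each copy draws a dither $\Omega$, uniform on $[0,K_0]$, and keeps track of $\hat S_t=S_t-\Omega$. Its *weighted density* $p_t$ is defined by
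$$\int_Ip_t(z)\,dz=E\big[\Lambda_t\mathbf 1\{\hat S_t\in I\}\,\big|\,X^t\big].$$
Suppose the next prediction has distribution $Q(y)q(y,\hat S_t)$, where $q$ may also depend on $X^t$. Since $Q(y)W(x|y)/P(x)=J(y|x)$, on reading the letter $x$ we get
$$p_{t+1}(z)=E_x\big[p_t(z-\iota)\,q(Y,z-\iota)\big]. \tag{14}$$

**Lemma 8** *Let $N\ge cn$. Suppose that for a given source sequence, at some time $t=n-\tau$,*
$$p_t(z)\ge\exp\{-\gamma-|z+\gamma|/2-C\tau\}\qquad\text{for }|z|\le N,$$
*where $|\gamma|=O(n^{0.6})$. Then, given that sequence, the expected best final score of the $M$ copies is at least $-\gamma-O(1+\tau)$.*

*Proof:* We have $\Lambda_t\le Me^{\hat S_t+K_0}$. For $0\le j\le N/3$, integrating $p_t$ over $[-\gamma-j,-\gamma-j+1]$ gives
$$M\Pr(S_t\ge-\gamma-j\mid X^t)\ge e^{j/2-C'(1+\tau)} .$$
The copies are conditionally independent. So all of them have $S_t<-\gamma-j$ with probability at most $\exp\{-e^{j/2-C'(1+\tau)}\}$.

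All scores are $O(n)$. If $C'(1+\tau)\le N/12$, integrating this tail bound over $j$ proves the claim for the scores at time $t$. Otherwise $n=O(1+\tau)$ and the claim is trivial. The remaining steps change each score by $O(\tau)$. $\square$

The next lemma is a standard local estimate, proved in the Appendix.

**Lemma 9** *There are constants $K_0,c_0,C_0$ with the following property. Let $n/2\le t\le n$, let the first $t$ predictions be i.i.d. with distribution $Q$, and put $\bar S=S_0+\sum_{i\le t}E_{X_i}\iota$. Then $E\bar S^2=O(n)$. Moreover, on an event $\mathcal E$ determined by $X^t$, of probability $1-O(1/n)$, we have $|\bar S|\le n^{0.6}$ and*
$$p_t(z)\ge n^{-1/2}\exp\{-C_0(1+\bar S^2/n+z^2/n)\}\qquad\text{for }|z|\le c_0n .$$

Since scores are $O(n)$, the complement of $\mathcal E$ contributes only $O(1)$ to (6).

*Proof of the upper bound in Proposition 5:* Take $t=n$ and $\gamma=\frac12\log n+C_0(1+\bar S^2/n)+1$. On $\mathcal E$ we have $\gamma=O(n^{0.2})$. The inequality $z^2\le2(z+\gamma)^2+2\gamma^2$ shows that Lemma 8 applies with $\tau=0$ and with $N$ a small multiple of $n$. Finally, $E\gamma=\frac12\log n+O(1)$. $\square$

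This also proves the upper bound of Theorem 1 when $a=0$. We assume $a>0$ from now on.

### B Propagating a Lower Bound on the Density

Both $u$ and $x\mapsto E_x\nu$ lie in $\mathcal C$. So there are zero-mean functions $\alpha,\beta_0$ on $\mathcal Y^*$ with $E_x\alpha=u(x)$ and $E_x\beta_0=E_x\nu$. For a parameter $\hat h\in[0,h+2]$, put
$$\zeta=\hat hu+\nu,\qquad\beta=\hat h\alpha+\beta_0,\qquad\hat\xi=\iota-\zeta=(a-\hat h)u+g,$$
$$A(x)=E_x[\zeta^2-2\zeta\beta],\qquad B(x)=E_x[\zeta\alpha].$$
Then $E_x\beta=E_x\zeta$, and $\hat\xi$ depends on $x$ only.

Since $E[\nu|Y]=0$, we have $E[\zeta\beta]=\hat hE[u\beta]=\hat hE[u\zeta]$ and $E[\zeta\alpha]=\hat hE[u\alpha]=\hat hE[u^2]$. As $\|u\|=1$, it follows that
$$EA=\|\zeta-\hat hu\|^2-\hat h^2=r^2-\hat h^2,\qquad EB=\hat h. \tag{15}$$

For constants $\varepsilon_0\le\frac12$ and $K$, define
$$U_{\tau,v}(z)=\max_{|s|\le\varepsilon_0}\Big\{sz-\frac{vs^2}2-K\tau|s|^3\Big\},\qquad\varphi_\tau(z;\gamma,m,v)=\frac{e^{-\gamma-U_{\tau,v}(z-m)}}{\sqrt v}.$$
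Let $\psi(z)$ be the maximizing $s$, which is also the derivative of $U_{\tau,v}$ at $z$. Note that $U_{\tau,v}(z)\le|z|/2$.

**Lemma 10** *There are constants $\varepsilon_0,K,\tau_0$ such that the following holds. Let $\tau>\tau_0$, $v\ge\tau^{0.9}/2$ and $|\theta|\le2\tau^{-0.4}/h$, and put*
$$q(y,z)=1-\psi(z-m)\beta(y)-\theta\alpha(y).$$
*Then $Q(\cdot)q(\cdot,z)$ is a probability distribution. For all $x\in\mathcal X$ and $z\in\mathbb R$,*
$$E_x\big[\varphi_\tau(z-\iota;\gamma,m,v)\,q(Y,z-\iota)\big]\ge\varphi_{\tau-1}(z;\gamma',m',v'), \tag{16}$$
*where*
$$\gamma'=\gamma+\theta u(x)+\tfrac12\theta^2u(x)^2+K\tau^{-1.1},\qquad m'=m+\hat\xi(x)-\theta B(x),\qquad v'=v+A(x).$$

*Proof:* We choose $\varepsilon_0$ first, then $K$, then $\tau_0$. The implied constants in this proof do not depend on $K$. For small $\varepsilon_0$ and large $\tau_0$ we have $q\ge\frac12$. Since $\alpha$ and $\beta$ have mean zero, $Qq$ is a distribution.

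The function $\psi$ is $1/v$-Lipschitz. Its derivative is $1/(v+6K\tau|\psi|)$ where $|\psi|<\varepsilon_0$, and it is zero almost everywhere else. In the first region,
$$\Big|\frac{d\psi}{dz}-\frac1v\Big|\le\frac{6K\tau}{v^2}|\psi|\le|\psi|^3+\Big(\frac{6K\tau}{v^2}\Big)^{3/2}\le|\psi|^3+\tau^{-1.1}$$
for large $\tau_0$. In the second region the final bound also holds, because $1/v\le\varepsilon_0^3$.

Put $w=z-m-\hat\xi(x)$, so that $z-\iota-m=w-\zeta$. Let $s=\psi(w)$ and $\mathsf e=|s|^3+\tau^{-1.1}$. Integrating the last bound, with $U=U_{\tau,v}$, gives
$$\psi(w-\zeta)=s-\frac\zeta v+O(\mathsf e),\qquad U(w-\zeta)=U(w)-s\zeta+\frac{\zeta^2}{2v}+O(\mathsf e).$$

Every monomial of degree at least three in $s,\theta,v^{-1/2}$ is $O(\mathsf e)$. The left side of (16), divided by $v^{-1/2}e^{-\gamma-U(w)}$, is therefore
$$\begin{aligned}&E_x\Big[\Big(1+s\zeta+\frac{s^2\zeta^2}2-\frac{\zeta^2}{2v}\Big)\Big(1-s\beta+\frac{\zeta\beta}v-\theta\alpha\Big)\Big]+O(\mathsf e)\\&\qquad=1-\theta u+\Big(s^2-\frac1v\Big)\frac A2-s\theta B+O(\mathsf e).\end{aligned}$$
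The term linear in $s$ vanishes because $E_x\beta=E_x\zeta$. For small $\varepsilon_0$ and large $\tau_0$, this quantity lies in $[\frac12,2]$.

Also, $\frac12\log v'=\frac12\log v+A/(2v)+O(v^{-2})$. The logarithm of the left side of (16) is thus at least
$$-\gamma-\theta u-\frac{\theta^2u^2}2-\frac12\log v'-U(w)+\frac{s^2A}2-s\theta B-C\mathsf e .$$
On the other hand, using the same $s$ in the maximum that defines $U_{\tau-1,v'}$ gives
$$U_{\tau-1,v'}(z-m')=U_{\tau-1,v'}(w+\theta B)\ge U(w)+s\theta B-\frac{s^2A}2+K|s|^3 .$$
Choosing $K\ge C$ proves (16). $\square$

### C The Predictor

Let $N=\lfloor c_1n\rfloor$ for a small constant $c_1\le\frac12$. Let $\iota_{\max}=\max|\iota|$, and define the target variance
$$\bar v(\tau)=(h^2-r^2)\tau+\tau^{0.9}+\tau^2/N,\qquad0\le\tau\le N .$$

*First phase.* The first $n-N$ predictions are i.i.d. with distribution $Q$. Outside the event $\mathcal E$ of Lemma 9, the predictor continues arbitrarily. From now on we condition on a prefix in $\mathcal E$.

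We have $N\le\bar v(N)\le CN$. Taking $s$ to be a small multiple of $z/N$ shows that
$$U_{N,\bar v(N)}(z)\ge cz^2/N\qquad\text{for }|z|\le(1+\iota_{\max})N,$$
where $c$ does not depend on $c_1$. Choose $c_1$ so that $c/c_1\ge C_0$ and $(1+\iota_{\max})c_1\le c_0$. At $\tau=N$, initialize
$$m=0,\qquad v=\bar v(N),\qquad\gamma=\gamma_N:=C(1+\bar S^2/n)=O(n^{0.2}),$$
with $C$ large. By Lemma 9, the inequality
$$p_{n-\tau}(z)\ge\varphi_\tau(z;\gamma,m,v)\qquad\text{for }|z|\le N+\iota_{\max}\tau \tag{17}$$
holds at $\tau=N$.

*Second phase.* Put $d=m+\gamma$ and $\tilde v=v-\bar v(\tau)$. Let $\tau^*$ now denote the remaining time when one of the conditions
$$\tau>\tau_0,\qquad|d|\le\tau^{0.6},\qquad|\tilde v|\le\tau^{0.6}$$
first fails. All three hold at $\tau=N$. Until $\tau^*$, the predictor uses the rule and the updates of Lemma 10, with $\hat h>0$ and $\theta$ given by
$$\hat h^2=r^2+\bar v(\tau)-\bar v(\tau-1)+\frac{\tilde v}\tau,\qquad\theta=\frac d{\hat h\tau}. \tag{18}$$
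After $\tau^*$ it predicts arbitrarily. The parameters $\gamma,m,v$ depend only on the past source letters, so they are common to all copies.

For large $\tau_0$, (18) gives $h/2\le\hat h\le h+2$ and
$$\hat h=h+O(\epsilon_\tau),\qquad\epsilon_\tau:=\tau^{-0.1}+(\tau/N)^{1/2}.$$
The hypotheses of Lemma 10 hold at every step before $\tau^*$. By (14) and (16), inequality (17) therefore persists down to $\tau=\tau^*$.

The increments of $d$ and $v$ are bounded, so $|d|$ and $v$ are $O(\tau^*)$ at the stopping time. Also $|\gamma_{\tau^*}|=O(n^{0.6})$, because $\theta=O(\tau^{-0.4})$. Finally,
$$U_{\tau^*,v}(z-m)\le|z+\gamma|/2+|d|/2 .$$
Lemma 8 thus applies. Given the source sequence, the expected best score is at least
$$-\gamma_{\tau^*}-O(\tau^*). \tag{19}$$

### D Completion of the Proof

By (15) and (18), at each step before stopping,
$$\frac{\tilde v'}{\tau-1}=\frac{\tilde v}\tau+\frac{A-EA}{\tau-1},\qquad\frac{d'}{\tau-1}=\frac d\tau+\frac{\hat\xi+\theta(u-B+\hat h)}{\tau-1}+O(\tau^{-1.8}).$$
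The numerators $A-EA$ and $\hat\xi+\theta(u-B+\hat h)$ are bounded martingale differences. The second has conditional variance $\delta^2+b^2+O(\epsilon_\tau)$. We set both to zero after stopping.

Initially $\tilde v=0$ and $d/N=O(N^{-0.8})$. Hence, on $\{\tau\ge\tau^*\}$,
$$\tilde v_\tau/\tau=\mathcal M^{(1)}_\tau,\qquad d_\tau/\tau=\mathcal M^{(2)}_\tau+O(\tau^{-0.8}),$$
where $\mathcal M^{(1)}$ and $\mathcal M^{(2)}$ are martingales started at zero whose increments at step $j$ are $O(1/j)$.

Stopping at a large value of $\tau$ requires one of these martingales to exceed $\tau^{-0.4}/2$ in absolute value. Azuma's inequality gives $\Pr(\tau^*=\tau)\le Ce^{-c\tau^{0.2}}$, so $E\tau^*=O(1)$. Furthermore,
$$E\big(\mathcal M_\tau^{(2)}\big)^2\le\sum_{j=\tau+1}^N\frac{\delta^2+b^2+O(\epsilon_j)}{(j-1)^2}\le\frac{\delta^2+b^2+O(\epsilon_\tau)}\tau .$$
By (18) and (4), it follows that $E[\theta_\tau^2;\tau>\tau^*]\le(2\kappa+O(\epsilon_\tau))/\tau$.

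We have $Eu=0$, $Eu^2=1$ and $\sum_{\tau\le N}\epsilon_\tau/\tau=O(1)$. The update of $\gamma$ therefore gives
$$E\gamma_{\tau^*}\le\gamma_N+\frac12\sum_{\tau\le N}E[\theta_\tau^2;\tau>\tau^*]+O(1)\le\gamma_N+\kappa\log n+O(1).$$
It remains to average over the prefix, using $E\gamma_N=O(1)$. By (19) and (6), $\Delta_n(M)\le\kappa\log n+O(1)$. $\square$

## 6 Future Directions

Our proofs require finite alphabets. For Gaussian innovations under squared error, both varentropies in (5) equal $\frac12$. Formally, this places the Gaussian source on the boundary of the region $\kappa=0$ at every rate. It would be interesting to establish (5) for a broad class of densities.

Nonregular points are not covered. When the optimal reproduction distribution is not unique, a predictor may switch among the optimizers according to its score, as in [13], and a formula other than (3) may result.

Three further questions concern sources with memory that have no i.i.d. innovations, the excess-loss criterion studied for code-books in [11], and the universal setting of [14].

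## Appendix

### A Proof of Lemma 9

The sum in $\bar S$ has bounded, centered, i.i.d. terms, and $|S_0|\le\sqrt n$. Hence $E\bar S^2=O(n)$. Let $\mathcal E$ be the event that $|\bar S|\le n^{0.6}$ and that each letter $x$ occurs at least $P(x)n/4$ times in $X^t$. By Hoeffding's inequality, $\Pr(\mathcal E^c)=O(1/n)$.

Fix $x^t\in\mathcal E$. Let $T=S_0+\sum_i\iota(x_i,Y_i)$, where the $Y_i\sim J(\cdot|x_i)$ are independent. Then $ET=\bar S$ and
$$p_t(z)=\Pr(z\le T\le z+K_0)/K_0 .$$

Put $\phi(s)=\log Ee^{s(T-\bar S)}\ge0$. Some letter $x$ for which $\iota(x,\cdot)$ is nonconstant on $\mathcal Y^*$ occurs linearly often. The second derivative of $\phi$ therefore lies between $cn$ and $Cn$ on $[-1,1]$. If $|z-\bar S|\le cn$, there is thus an $s$ with $|s|\le|z-\bar S|/(cn)\le1$ such that $T$ has mean $z$ under the exponential tilt by $s$.

Under this tilt, $T$ is a sum of bounded independent terms with total variance of order $n$. By the Berry–Esseen theorem, the tilted probability of $[z,z+K_0]$ is at least $(c'K_0-C')/\sqrt n$ for large $n$. Fix $K_0$ so that this is at least $n^{-1/2}$. Undoing the tilt gives
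$$\Pr(z\le T\le z+K_0)\ge n^{-1/2}\exp\Big\{-\frac{(z-\bar S)^2}{cn}-K_0\Big\}.$$
The lemma follows with $c_0=c/2$, since $(z-\bar S)^2\le2z^2+2\bar S^2$. $\square$
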